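# The runaway wave on a cactus: exact asymptotics of successful decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** When probability propagation succeeds on a Husimi cactus, the distribution of effective fields runs off to infinity. We determine this wave for regular Gallager codes with $K,C\ge3$. The channel may be any nontrivial symmetric channel whose log-likelihood ratio has finite moments of all orders, in particular the binary symmetric channel at any positive noise level below the decoding threshold. The wave never travels rigidly. After $n$ generations its position is proportional to $(C-1)^n$ and its width to $\lambda^n$, with $1<\lambda<\sqrt{C-1}$. Its rescaled shape converges to a non-Gaussian law which, like $\lambda$, depends only on $K$ and $C$. We also obtain the bit error probability up to a factor $1+o(1)$, including the prefactor of its doubly exponential decay.

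---

The analysis of sparse parity-check codes rests on a recursion for the distribution of the messages exchanged during decoding. It goes back to Gallager [1] and is exact for long random codes at any fixed number of iterations [2]. Most attention has gone to the noise threshold below which the messages diverge, and much less to how they diverge. The error probability is known to decay doubly exponentially [1,3]. For finer information one usually replaces the distribution by a Gaussian whose variance is twice its mean [4]. Butler and Siegel found that predictions based on this approximation are accurate for the mean, but fail for the variance after a few iterations [5].

Vicente, Saad and Kabashima obtained the recursion by solving the code on a Husimi cactus [6]. They pictured successful decoding as a runaway wave in the space of fields, and proposed to approximate it by its first cumulants. This picture raises a question: does the wave keep its form as it runs, and if not, what form does it take?

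For large fields the recursion resembles that of a directed polymer on a diamond lattice. At zero temperature, Derrida and Griffiths proposed a scaling form with an anomalous exponent [7]. Assuming this form, Monthus and Garel derived its tail exponents, and they estimated the anomalous exponent numerically [8]. The resemblance does not settle the question. We know of no published proof of the scaling form. Moreover, in the range corresponding to codes of positive rate, the polymer also has a weak-disorder phase with bounded fluctuations [9]. Its analogue here would be a rigid wave.

In this letter we show that the Nishimori symmetry of the decoder rules out a rigid wave. The same argument leads to the exact asymptotics of the error probability. We then prove that the bulk of the wave converges to a universal shape.

We consider a cactus with $K\ge3$ spins per polygon and $C\ge3$ polygons per spin, and write $b=K-1$, $s=C-1$. Fields are measured as log-likelihood ratios, twice those of [6]. After the gauge transformation the recursion is

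$$\tanh\frac{Y_n}2=\prod_{j=1}^b\tanh\frac{X_{n,j}}2,\qquad X_{n+1}=h+\sum_{l=1}^sY_{n,l},\tag{1}$$

where a second index labels independent copies and $h$ is an independent channel field. A law is *symmetric* if $P(-dx)=e^{-x}P(dx)$. This property is preserved by (1) [2]. Throughout we assume:

**(A)** $h$ and $X_0$ are real, symmetric and have finite moments of all orders; $h\not\equiv0$; and $X_n\to\infty$ in probability.

On the binary symmetric channel $h=\pm\ln[(1-f)/f]$, and (A) holds with $X_0=h$ for all flip rates $0<f<f_s$, where $f_s$ is the decoding threshold. The Gaussian channel below its threshold is also covered. The erasure channel is not.

Let $M_n(t)=Ee^{-tX_n}$ and $m(t)=Ee^{-th}$. Let $p_b(n)$ be the error probability of the sign of the central field $h+\sum_{l=1}^CY_{n,l}$, with ties broken at random.

**Theorem 1.** *Under (A), the limit $\Lambda(t)=\lim s^{-n}\ln M_n(t)$ exists, is analytic on $(0,1)$ and has $\Lambda''>0$ there. For $0<t<1$,*

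$$M_n(t)\sim[b^sm(t)]^{-1/(s-1)}e^{s^n\Lambda(t)}.$$

*With $\kappa=-\Lambda(\frac12)>0$ and $m_*=m(\frac12)$,*

$$p_b(n)\sim\frac{2m_*\,(bm_*)^{-C/(C-2)}}{\sqrt{2\pi C\Lambda''(\frac12)\,s^n}}\;e^{-C\kappa s^n}.\tag{2}$$

**Theorem 2.** *There are an exponent $\omega\in(0,\frac12)$ and a random variable $W$ with log-concave density, both depending only on $K$ and $C$, with the following property. Put $\lambda=s^\omega$. Under (A) there are $v,w>0$ such that*

$$\frac{X_n-vs^n}{\lambda^n}\longrightarrow wW$$

*in law and in all moments. As $x\to\infty$,*

$$-\ln P(W<-x)\asymp x^{1/(1-\omega)},\qquad-\ln P(W>x)\asymp x^{(1+\log_sb)/(1-\omega)}.\tag{3}$$

The channel and the boundary therefore enter the bulk only through $v$ and $w$. Table I compares the result with the Gaussian approximation. The numerical estimates of [8] give $\omega\approx0.236$ for $(K,C)=(4,3)$ and $\omega\approx0.186$ for $(6,3)$. These values are not used below.

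*Table I. The Gaussian approximation versus the exact wave.*

| | Gaussian | Exact |
|---|---|---|
| mean | $\propto s^n$ | $\sim vs^n$ |
| variance | $\propto s^n$ | $\propto s^{2\omega n}$, $0<\omega<\frac12$ |
| variance/mean | $2$ | tends to $0$ |
| tail exponents | $2$ and $2$ | unequal, eq. (3) |

In the proofs, $c$ denotes positive constants that may change from line to line. We write $F_Z$, $Q_Z$ and $\rho_Z$ for the distribution function, quantile function and density of $Z$.

We begin with the Laplace transform. Put $\beta=1/\cosh(X/2)$. For a symmetric field,

$$M(t)=E\big[\beta\cosh((t-\tfrac12)X)\big],\qquad0\le\operatorname{Re}t\le1 .$$

A polygon acts by $1-\beta_Y^2=\prod_j(1-\beta_j^2)$, so $\max_j\beta_j\le\beta_Y\le\sum_j\beta_j$. It also satisfies $e^{-Y}\le\sum_je^{-X_j}$. Hence $M_n\le M_{Y_n}\le bM_n$ on $[0,1]$, and $\ln M_{n+1}-s\ln M_n$ is uniformly bounded. It follows that

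$$\ln M_n(t)=s^n\Lambda(t)+O(1)\quad\text{uniformly on }[0,1].\tag{4}$$

Here $\Lambda$ is continuous and convex, $\Lambda(0)=0$ and $\Lambda(t)=\Lambda(1-t)$. Since $M_n(\frac12)=E\beta\to0$, we have $\kappa>0$.

Define $D_n=bM_n-M_{Y_n}$ and $\tau=\min(\operatorname{Re}t,1-\operatorname{Re}t)>0$. Then

$$M_{n+1}=m\,(bM_n-D_n)^s,\qquad|D_n(t)|\le c(1+|t|^2)M_n(\tau/2)^2.\tag{5}$$

To see the bound, regard $G=\beta\cosh((t-\frac12)X)$ as a function of $\beta$. It satisfies $|G|\le2\beta^{2\tau}$ and $|G'|\le c(1+|t|^2)\beta^{2\tau-1}$. If $\beta_{(2)}$ is the second largest input, this gives

$$\Big|G(\beta_Y)-\sum_jG(\beta_j)\Big|\le c(1+|t|^2)\beta_{(2)}^{2\tau}.$$

Now use $\beta_{(2)}^{2\tau}\le\sum_{i<j}(\beta_i\beta_j)^\tau$ and $\beta\le2e^{-X/2}$.

A rigid wave with an exponential rear tail would make $\Lambda$ linear near the origin. The next lemma excludes this.

**Lemma 1.** *$\Lambda$ is not linear on any interval $[0,t_0]$ with $t_0>0$.*

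*Proof.* Suppose $\Lambda(t)=-at$ on a maximal interval $[0,t^*]$. Convexity and symmetry give $a>0$ and $t^*\le\frac12$.

We first exclude $t^*=\frac12$. Let $\Phi(x)=\cosh((t-\frac12)x)$ and $\theta=\beta_1\beta_Y/\sum_j\beta_j^2$. Exchangeability and $|Y|\le|X_1|$ give

$$M_Y(t)=bE[\beta_1\theta\,\Phi(Y)]\le bE[\beta_1\theta\,\Phi(X_1)].$$

The weight $\theta$ is nondecreasing in $\beta_1$. Indeed, put $x=\beta_1^2$, $y=\sum_{j\ge2}\beta_j^2$ and $q=1-\prod_{j\ge2}(1-\beta_j^2)\le y$. Then $\theta^2=x(q+(1-q)x)/(x+y)^2$, whose $x$-derivative has the sign of

$$qy+2(1-q)xy-qx\ge q\,[q(1-x)+x(1-q)]\ge0.$$

On the other hand, $\Phi(X_1)$ is nonincreasing in $\beta_1$. Chebyshev's association inequality, under the law weighted by $\beta_1$, gives

$$M_Y(t)/M_Y(\tfrac12)\le M(t)/M(\tfrac12).$$

Iterating, $\Lambda(t)-\Lambda(\frac12)=O((t-\frac12)^2)$, because $\ln m$ and $\ln M_0$ are analytic and even about $\frac12$. So $\Lambda$ has no corner at $\frac12$, and $t^*<\frac12$.

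Now set $L_n=\ln M_n+ats^n$ and $\tilde D_n=e^{ats^n}D_n$. By (4), the $L_n$ are uniformly bounded on $[0,t^*]$. By (5), the $\tilde D_n$ are uniformly bounded on a complex disc about $t^*$, since $\tau/2\le t^*$ there. Solving (5) backwards,

$$L_n=\Psi_n(L_{n+1},t),\qquad\Psi_n(L,t)=\ln\frac{\tilde D_n(t)+e^{(L-\ln m(t))/s}}b .$$

For real $t$ we have $\tilde D_n\ge0$, so $\Psi_n(\cdot,t)$ is a $1/s$-contraction of the real line. By the uniform bounds there are $r,r'>0$, independent of $n$, such that for $|t-t^*|<r$ it is a $\frac34$-contraction from the complex disc of radius $r'$ about $L_{n+1}(t^*)$ into that about $L_n(t^*)$.

Composing these maps from $n=\infty$ produces a uniformly bounded analytic solution. For real $t\le t^*$ it equals $L_n$, since the bounded real solution is unique. By analytic continuation $L_n$ stays bounded slightly beyond $t^*$. This contradicts maximality. ∎

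*Proof of Theorem 1.* Fix $t_0\in(0,\frac12]$. By Lemma 1 and convexity, $\gamma=\Lambda(t_0)-2\Lambda(t_0/2)>0$. For $N_n=(b^sm)^{1/(s-1)}M_n$, equation (5) reads

$$N_{n+1}=N_n^s\,\big(1-D_n/(bM_n)\big)^s.$$

Choose $n_0$ large, and then a complex neighbourhood of $t_0$ on which

$$s^{-n_0}\ln|N_{n_0}|\ge\Lambda(t_0)-\gamma/4,\qquad|D_n|\le ce^{s^n(\Lambda(t_0)-3\gamma/4)}.$$

By induction, $s^{-n}\ln|N_n|\ge\Lambda(t_0)-\gamma/2$ and $|D_n/M_n|\le ce^{-\gamma s^n/4}$ for $n\ge n_0$. Thus $\Lambda$ extends analytically, and uniformly on this neighbourhood

$$\ln M_n=s^n\Lambda-\frac{\ln(b^sm)}{s-1}+o(1).\tag{6}$$

Since $(\ln M_n)''\ge0$ and $(\ln m)''>0$, differentiating twice gives $\Lambda''>0$. Equation (6) also gives a central limit theorem for $X_n$ under the law weighted by $e^{-t_0X_n}$, with mean $-s^n\Lambda'(t_0)+O(1)$ and variance $s^n\Lambda''(t_0)+O(1)$.

To obtain (2) we need a local limit theorem at $t_0=\frac12$, so we must exclude lattice effects. Write $\hat X_n(\xi)=M_n(\frac12+i\xi)/M_n(\frac12)$, and define $\hat Y_n$ and $\hat h$ likewise. Put $\epsilon_n=e^{-\gamma s^n}$. For bounded $\xi$, (5) gives

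$$|\hat X_{n+1}|=|\hat h||\hat Y_n|^s\le(|\hat X_n|+c\epsilon_n)^s.\tag{7}$$

We claim that $(1-|\hat X_{n+1}(\xi)|)/\epsilon_{n+1}\to\infty$ for each $\xi\ne0$. This is clear if $|\hat h(\xi)|<1$. Otherwise $h$ is a lattice variable and has atoms at some $\pm L\neq0$. Put $x_n=-s^n\Lambda'(\frac14)>0$ and $r_n=s^{n/2}$, and write $X_{n,2}=h+X'$. Consider the event

$$x_n-r_n\le X_{n,1}\le x_n,\qquad x_n+r_n\le X'\le x_n+2r_n,\qquad X_{n,j}\ge x_n\quad(j\ge3).$$

By the central limit theorem at $t_0=\frac14$, it has probability at least $M_n(\frac14)^2e^{x_n/2-O(r_n)}$. The conditions with $j\ge3$ have probability tending to one, by Chernoff's bound and strict convexity.

On this event, the outputs $Y_\pm$ for $h=\pm L$ lie in $[x_n-O(r_n),x_n]$. Since $\partial Y/\partial X_2=\sinh Y/\sinh X_2$, their difference lies between $e^{-O(r_n)}$ and $o(1)$. The two phases $e^{-i\xi Y_\pm}$ therefore fail to align, and

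$$1-|\hat Y_n(\xi)|\ge e^{-O(r_n)}M_n(\tfrac14)^2/M_n(\tfrac12)=\epsilon_ne^{-O(r_n)}.$$

As $\epsilon_{n+1}=\epsilon_n^s$, the claim follows.

Once $1-|\hat X_n|$ exceeds a large multiple of $\epsilon_n$, recursion (7) drives $\hat X_n$ to zero faster than any exponential in $n$. By continuity this holds uniformly on compact sets not containing $0$. Near $0$ we have (6).

Let $\nu_n$ be the law of the central field weighted by $e^{-x/2}$. It is even, with characteristic function $\hat h\hat Y_n^C$. The two estimates are the input of Stone's local limit argument [10], which tests against functions with compactly supported Fourier transform. They give

$$\int e^{-|x|/2}d\nu_n\sim\frac4{\sqrt{2\pi C\Lambda''(\frac12)s^n}}.$$

By symmetry, $p_b(n)=\frac12m_*M_{Y_n}(\frac12)^C\int e^{-|x|/2}d\nu_n$. Inserting $M_{Y_n}\sim bM_n$ and (6) gives (2). ∎

We now turn to the bulk, and first show that it spreads. Introduce the zero-temperature map and the distribution function of a minimum,

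$$TX=\sum_{l=1}^s\min_{j\le b}X_{lj},\qquad g(u)=1-(1-u)^b,$$

and put $u_0=1/(4b^2)$.

**Lemma 2.** *Consider a recursion $X_{k+1}=h+\sum_lY_{k,l}$ with any independent $h$ and any rule obeying $\min_jX_j-\ell\le Y\le\min_jX_j$. For every $\theta>0$ there is $A=A(\theta,b,s)$ with the following property. If $Q_{X_0}(u_0)-Q_{X_0}(\eta)>\delta>0$ and $k\ge A\ln(1/\eta)$, then*

$$P(x<X_k\le x+\delta-k\ell)\le\theta\quad\text{for all }x.$$

*Proof.* We have $g(F(x))\le F_Y(x)\le g(F(x+\ell))$. Each step below reduces $\delta$ by $\ell$, which we leave implicit. Initially

$$F(x+\delta)\le aF(x)+\epsilon\quad\text{for all }x,\qquad a=1/\eta,\quad\epsilon=u_0 .$$

By concavity of $g$, the variable $Y$ satisfies this with $(a,b\epsilon)$. In the sum, either all $s$ terms lie in their lowest $b\epsilon$ quantiles, or some term does not, and can be shifted by $\delta$ at the cost of a factor $a$. So one generation sends $(a,\epsilon)$ to $(sa,(b\epsilon)^s)$. After $k_1$ generations, $a=s^{k_1}/\eta$ and $\epsilon\le4^{-2^{k_1}}$.

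From then on we propagate

$$F(x+\delta)-F(x)\le aJ(F(x))+\epsilon,\qquad J(u)=u+\nu u^\alpha,$$

where $\alpha<1$ satisfies $b^{1-\alpha}s^{-\alpha}<1$ and $\nu\in(0,1]$ is chosen below. Since $ug'\le g-g^2/b^2$ and $g'\le b$, the variable $Y$ satisfies this bound with error $b\epsilon$ and with the increasing function $u-u^2/b^2+\nu b^{1-\alpha}u^\alpha$ in place of $J$.

For the sum, let $U=F_Y(x-Y_2-\dots-Y_s)$ and $q=EU=P(\sum_lY_l\le x)$. The event $B=\{\min_{l\ge2}Y_l\le x/s\}$ has probability at most $sq^{1/s}$. Also $E[U;B^c]\le q/s$, because the $s$ events obtained by permuting the indices are disjoint. Hölder's inequality gives

$$EU^\alpha\le q^\alpha\big[s^{-\alpha}+(sq^{1/s})^{1-\alpha}\big].$$

Together with Jensen's inequality, this bounds the new function by

$$q-q^2/b^2+\nu b^{1-\alpha}q^\alpha\big[s^{-\alpha}+(sq^{1/s})^{1-\alpha}\big]\le\vartheta J(q),\qquad\vartheta<1 .$$

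The last inequality holds for small $q$ by the choice of $\alpha$, and for the remaining $q$ if $\nu$ is small. Adding $h$ preserves the bound, since $J$ is concave. So a generation now sends $(a,\epsilon)$ to $(\vartheta a,b\epsilon)$.

Taking $k_1=\lceil\sqrt k\,\rceil$, the final bound is $2s^{k_1}\vartheta^{k-k_1}/\eta+b^k4^{-2^{k_1}}$. This is at most $\theta$ when $A$ is large. ∎

**Lemma 3.** *Under (A), $\inf_n\sup_xP(x<X_n\le x+1)=0$.*

*Proof.* Suppose all these suprema exceed $2\theta$. From generation $n$ on, replace $Y$ by $\min(Y,\min_jX_j)$. This rule satisfies Lemma 2 with $\ell=\ln b$, and agrees with (1) when no input is negative.

Since $P(X_n<0)\le ce^{-\kappa s^n}$, the two recursions differ after $k$ steps with probability at most $ck(bs)^ke^{-\kappa s^n}$. This is below $\theta$ when $n$ is large and $k$ is at most a small multiple of $s^n$. Lemma 2 therefore forces

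$$Q_{X_n}(u_0)-Q_{X_n}(\eta)\le c\ln(1/\eta)\tag{8}$$

for $\eta\le u_0$, as long as $\ln(1/\eta)$ is at most a small multiple of $s^n$. For smaller $\eta$, (8) follows from $Q_{X_n}(\eta)\ge\ln\eta$ and $E|X_n|=O(s^n)$.

By (8), $\ln M_n(t)=-tQ_{X_n}(u_0)+O(1)$ for all small $t>0$. Thus $\Lambda$ is linear near $0$, contrary to Lemma 1. ∎

Next we construct the limiting shape. A law is log-concave exactly when its *profile* $I_Z=\rho_Z\circ Q_Z$ is concave, and such laws satisfy a Poincaré inequality [11]. The map $T$ preserves log-concavity and is weakly continuous. Positive concave profiles on $(0,1)$ with $I(\frac12)=1$ form a compact convex set under locally uniform convergence. The Schauder–Tychonoff theorem therefore gives a log-concave $W$ with $TW\overset d=\lambda W+\text{const}$.

The variable $T^nW$ is an $s^{n/2}$-Lipschitz function of independent copies of $W$, so the Poincaré inequality gives $\lambda\le\sqrt s$. Lemma 2 with $h=0$ and $\ell=0$ gives $\lambda>1$. As $\lambda\ne s$, we can translate $W$ so that

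$$S:=V_1+\dots+V_s\overset d=\lambda W,\qquad V_l\text{ independent copies of }V=\min_{j\le b}W_j .$$

Put $r=s/\lambda>1$ and $H_\pm(x)=-\ln P(\pm W>x)$, and define $H^V_\pm$ likewise. These functions are convex, with $H^V_+=bH_+$ and $|H^V_--H_-|\le\ln b$. For $y=sH^V_\pm(x)$,

$$y-(s-1)\ln(1+y)\le H_\pm(rx)\le y.\tag{9}$$

The upper bound comes from requiring $\pm V_l>x$ for every $l$. For the lower bound, $\pm S>sx$ implies $\sum_lH^V_\pm(\pm V_l)\ge y$, and these terms are independent unit exponentials.

A finite endpoint of the support of $W$ would be fixed by $x\mapsto rx$, and hence be $0$. But (9) fails as $x\uparrow0$ in that case. So $W$ has full support, and iterating (9) proves (3).

Two consequences will be used. First, $\ln\rho_W$, $\ln\rho_V$ and their derivatives grow at most polynomially, by concavity and $\rho\ge c\min(F,1-F)$. Second, $\ln(1-F_W)$ is strictly concave, since the right tail is not exponential. Hence $\rho_V$ and its convolution power $\rho_S$ are strictly log-concave, and $\sigma=\rho_S'/\rho_S$ is strictly decreasing.

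We shall compare quantile spacings with those of $W$. Convolution with a log-concave law preserves such comparisons [12], but our fields need not be log-concave and may be discrete. We use instead two isoperimetric inequalities. The functional form of the second, and its induction, follow Bobkov [13]. Its rearrangement step is in the spirit of the compressions of Bollobás and Leader [14]. Let $\mu$ be the law of $(V_1,\dots,V_s)$.

**Lemma 4.** *Let $\chi:\mathbb R^s\to[0,1]$ be Lipschitz and nonincreasing in each variable. Let $Z$ be independent of $S$, with a log-concave density positive on $\mathbb R$. With expectations under $\mu$,*

$$E\min_l|\partial_l\chi|\le E[\chi\,\sigma(S)]\le I_S(E\chi),\tag{10}$$

$$I_{Z+S}(E\chi)\le E\max\big(I_Z(\chi),|\partial_1\chi|,\dots,|\partial_s\chi|\big).\tag{11}$$

*Proof.* By mollification we may take $\chi$ smooth. Efron's theorem [15] states that independent log-concave variables, conditioned on their sum being $t$, increase stochastically with $t$. A monotone coupling of $t<t'$ moves the vector by exactly $t'-t$ in $\ell^1$. Hence

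$$-\frac d{dt}E[\chi\mid S=t]\ge E\big[\min_l|\partial_l\chi|\bigm|S=t\big].$$

Integrating against $\rho_S$ gives the first inequality in (10). As $\sigma$ is strictly decreasing, $E[\chi\sigma(S)]$ is maximised at fixed $E\chi=F_S(t)$ by $1_{S\le t}$ alone. The maximum is $\rho_S(t)$.

For (11), first take one variable and write $\chi=F_Z\circ\psi$. The right side is the cost

$$\int\rho_Z(z)\rho_V(v)\max(|dz|,|dv|)$$

of the curve $z=\psi(v)$. By approximation, the curve consists of finitely many segments that are vertical or have slope in $[-1,0]$. Steeper segments are replaced by fine staircases of diagonal and vertical steps.

Consider a maximal stretch $(v_1,v_2)$ between vertical drops. On it, replace $\psi$ by $a-v$ clipped to $[\psi(v_2+),\psi(v_1-)]$, with no clipping at an infinite end. Choose $a$ to preserve $E\chi$. The change in $\psi$ switches sign once, from positive to negative, so $\chi(V)$ increases in the convex order. The cost of the stretch is $\int I_Z(\chi)\rho_V$, which does not increase because $I_Z$ is concave. The adjacent drops can only shrink.

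Each such move either removes a drop or makes the stretch diagonal. After finitely many moves all segments are diagonal or vertical. The same argument with $Z$ and $V$ exchanged then replaces the whole curve by one line $z+v=a$. Its cost is $\rho_{Z+V}(a)=I_{Z+V}(E\chi)$.

For several variables, apply this to the first coordinate. Then apply the inductive hypothesis to $E_{V_1}\chi$, with $Z+V_1$ in place of $Z$, and move the expectation outside the maximum. ∎

Every law is that of $\phi(W)$ for a nondecreasing $\phi$. Let $\mathcal L(\delta,D)$ consist of the laws with $\phi(z+\delta)-\phi(z)\ge D$ for all $z$. Let $\mathcal U(\delta,D)$ consist of those with the reverse inequality. Write $\mathcal L(a)$ and $\mathcal U(a)$ for the classes in which all difference quotients of $\phi$ are at least, respectively at most, $a$. Let $d_p$ be the $L^p$ Wasserstein distance.

**Lemma 5.** *Fix $p$, let $\delta$ be sufficiently small, and put $\delta^\pm=\delta(1\pm\delta^{1/5})$. If $X\in\mathcal L(\delta,D)$, then $TX$ is within $d_p$-distance $\delta D$ of $\mathcal L(\delta^+/\lambda,D)$. If $X\in\mathcal U(\delta,D)$, then $TX$ is within $\delta D$ of $\mathcal U(\delta^-/\lambda,D)$.*

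*Proof.* Put $R=\ln^2(1/\delta)$ and let $|t|\le2\lambda R$. Call a quantity negligible if it is $O(\delta^N)\rho_S(t)$ for every $N$. Outside a box of polylogarithmic size, $\mu$ is negligible. Inside it, the log-density has gradient $\delta^{-o(1)}$. So translation by $y$, with $|y|\le\delta^{1/5}$, changes the measure of any Borel set by a factor $1+O(|y|\delta^{-o(1)})$, up to a negligible error.

Let $A$ be a down-set with $\mu(A)=F_S(t)$. Let $A^\cap$ and $A^\cup$ be the intersection and the union of the sets $A+\delta e_l$. We claim that

$$\mu(A^\cap)<F_S(t+\delta^+),\qquad\mu(A^\cup)>F_S(t+\delta^-).\tag{12}$$

Put $\ell=\sqrt\delta$ and $\chi(v)=P(v-\xi\in A)$. The coordinates of $\xi$ are independent, each a sum of independent uniform variables on $[0,\delta]$ and $[0,\ell]$. Then

$$\delta|\partial_l\chi(v)|=P\big(v-\xi^{(l)}\in(A+\delta e_l)\setminus A\big),$$

where $\xi^{(l)}$ omits the short uniform in coordinate $l$. For every $l$, the density of $\xi^{(l)}$ lies between $\ell^{-s}1_{[\delta,\ell]^s}$ and $\ell^{-s}1_{[0,\ell+\delta]^s}$. Up to negligible errors, therefore,

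$$\delta E\min_l|\partial_l\chi|\ge(1-\delta^{1/2-o(1)})\,\mu(A^\cap\setminus A),$$

$$\delta E\max_l|\partial_l\chi|\le(1+\delta^{1/2-o(1)})\,\mu(A^\cup\setminus A).$$

Next, $1_A\le\chi\le1_{A+2\ell(1,\dots,1)}$. Apply the translation estimate to the smaller of $A$ and its complement, and use $\min(F_S,1-F_S)\le c\rho_S$. It shows that the layer between these two sets has measure at most $\delta^{1/2-o(1)}\rho_S(t)$.

Take $Z=\delta^{1/4}W$. Then $EI_Z(\chi)\le\delta^{1/4-o(1)}\rho_S(t)$, because $I_Z\le c\delta^{-1/4}$ and $I_Z$ vanishes at $0$ and $1$. Both $I_S(E\chi)$ and $I_{Z+S}(E\chi)$ equal $(1+O(\delta^{1/4-o(1)}))\rho_S(t)$. Now (10) and (11) give (12).

For $X=\phi(W)$, the law $TX$ is that of $\Phi=\sum_l\phi(V_l)$. Write it as $\tilde\phi(W)$, and put $t=\lambda z$ and $x=\tilde\phi(z)$. Choose a down-set $A$ of measure $F_S(t)$ between $\{\Phi<x\}$ and $\{\Phi\le x\}$, breaking ties by $S$.

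In the first case $\{\Phi<x+D\}\subset A^\cap$. In the second, $A^\cup\subset\{\Phi\le x+D\}$. So (12) gives the required increment bound for $\tilde\phi$ when $|z|\le2R$.

It remains to repair the tails. In the first case, add a function of slope $\lambda D/\delta^+$ outside $[-R,R]$ and zero inside. In the second, make $\tilde\phi$ constant on each side of $[-R,R]$; here $\|\tilde\phi(W)-\tilde\phi(0)\|_{2p}=O(D/\delta)$. Either repair costs at most $c(D/\delta)P(|W|>R)^{1/2p}\le\delta D$ in $d_p$. ∎

The decoder differs from $T$ by errors that are bounded in every $L^p$. Indeed,

$$|Y-\min_jX_j|\le\ln b+2(\min_jX_j)_-,$$

and symmetry gives $Ee^{X_-}\le2$. Hence

$$d_p(X_{n+1},TX_n)\le E_p\quad\text{for all }n,\tag{13}$$

with $0<E_p<\infty$. A priori these errors could be multiplied by $s>\lambda$ in each generation. The next lemma shows that they do not affect the spacings. Take any $p$ with $(bs)^{1/p}<\lambda^{1/4}$.

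**Lemma 6.** *Let $(X_n)$ be any sequence obeying (13). Let $\epsilon>0$, let $\delta$ be sufficiently small, and let $a\delta^2\ge E_p$. If $X_0$ is within $d_p$-distance $a\delta^2$ of $\mathcal L(\delta,a\delta)$, then all weak limits of translates of $\lambda^{-n}X_n$ lie in $\mathcal L((1-\epsilon)a)$. The same holds with $\mathcal U$ and $1+\epsilon$, and in that case the centred variables $\lambda^{-n}X_n$ are bounded in $L^p$.*

*Proof.* Suppose $d_p(X,X^*)\le\ell$. Couple the $N=bs$ inputs of $T$ independently, with absolute errors $e_i$. If $e_{(1)}\ge e_{(2)}$ are the two largest, then

$$|TX-TX^*|\le e_{(1)}+Ne_{(2)},\qquad\|e_{(1)}\|_p\le N^{1/p}\ell,\qquad\|e_{(2)}\|_{2p}\le N^{1/p}\ell .$$

The last bound uses $e_{(2)}^{2p}\le\sum_{i<j}(e_ie_j)^p$. Since $(y-A\ell)_+\le y^2/(A\ell)$, for a large constant $A$ we can write

$$TX-TX^*=e'+e'',\qquad|e'|\le A\ell,\qquad\|e''\|_p\le\lambda^{1/4}\ell .$$

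The bounded part $e'$ changes quantile spacings by at most $2A\ell$.

Rescale so that $a=1$. We construct $X_n^*$ in $\mathcal L(\delta_n,D_n)$, or in $\mathcal U(\delta_n,D_n)$, within distance $\ell_n$ of $X_n$. Start from $\delta_0=D_0=\delta$ and $\ell_0=\delta^2$. Apply Lemma 5 to $X_n^*$ and absorb $e'$ into the resulting law. This gives the parameters $(\delta_n^\pm/\lambda,\;D_n\mp2A\ell_n)$ and

$$\ell_{n+1}=\lambda^{1/4}\ell_n+\delta^2+\delta_nD_n .$$

Both parameters may be multiplied by a positive integer. We use this to keep $\delta_n$ between $\frac12\delta\lambda^{-n/2}$ and $\delta\lambda^{-n/2}$.

Put $a_n=D_n/(\delta_n\lambda^n)$. As long as $a_n\in[\frac12,2]$, we have $\delta_nD_n\le2\delta^2$, $\ell_n\le c\delta^2\lambda^{n/4}$ and $D_n\ge\frac14\delta\lambda^{n/2}$. Therefore

$$|\ln(a_{n+1}/a_n)|\le c\big(\delta\lambda^{-n/4}+\delta^{1/5}\lambda^{-n/10}\big).$$

For small $\delta$ the induction continues for ever, and $a_n$ converges to within $\epsilon$ of $1$. Since $\delta_n\to0$ and $\ell_n/\lambda^n\to0$, the conclusions follow. ∎

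*Proof of Theorem 2.* The upper case of Lemma 6 applies for large $a$, by comparing $X_0$ with a constant. This holds for every large $p$. So the centred variables $\lambda^{-n}X_n$ are relatively compact in every $d_p$. Their set $\Omega$ of limit points is compact, lies in some $\mathcal U(B)$, and is mapped into itself by $\lambda^{-1}T$ followed by centring.

For the lower case, fix a small $\delta$ and put $a=E_p/\delta^2$. By Lemma 3, at some generation all intervals of length $a\delta$ have arbitrarily small probability. At that generation the increments of $\phi$ over steps $\delta$ exceed $a\delta$ on $[-2R,2R]$. Repair the tails as in Lemma 5 and restart there. This gives $\Omega\subset\mathcal L(a_0)$ for some $a_0>0$.

More generally, if one element of $\Omega$ lies in $\mathcal L(a)$, then all do. To see this, restart Lemma 6 at a late generation close to that element and let $\epsilon\to0$. Let $w>0$ be the largest such $a$, and rescale so that $w=1$. Every element of $\Omega$ then has $1\le\phi'\le B$, and none lies in $\mathcal L(a)$ with $a>1$. We must show that $\phi'=1$.

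Let $\phi(W)\in\Omega$, and write $\Phi=\sum_l\phi(V_l)\overset d=\lambda\phi_1(W)$. The density $\rho_\Phi$ is continuous and positive. With $t=\lambda z$ and $x=\lambda\phi_1(z)$, we have $\phi_1'(z)=\rho_S(t)/\rho_\Phi(x)$. Applying (10) to steep ramp functions of $\Phi$ gives, for almost every $x$,

$$\rho_\Phi(x)\,E\big[\min_l\phi'(V_l)\bigm|\Phi=x\big]\le E[\sigma(S);\Phi\le x]\le\rho_S(t).\tag{14}$$

Suppose $\phi'>1$ on a set of positive measure. Then $\phi_1'>1$ everywhere, for the following reason. By continuity, $\rho_\Phi(x)\le E[\sigma(S);\Phi\le x]$ for all $x$. The last inequality in (14) is strict unless $\{\Phi\le x\}=\{S\le t\}$. In that remaining case,

$$\rho_\Phi(x)=E\big[(\rho_V/\phi')(t-V_2-\dots-V_s)\big]<\rho_S(t).$$

This gain could be lost in the tails, so we need one more estimate. Let $\Gamma=\sqrt{F_W}/\rho_W$, which tends to infinity at both ends. We claim that, uniformly on $\Omega$,

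$$sE[\Gamma(V_1)\mid\Phi=x]\le\tfrac12\Gamma(z)+c_0.\tag{15}$$

Normalise $\phi(0)=0$. Put $Y=\phi(V)$, $\xi=\sum_{l\ge2}\phi(V_l)$ and $U=F_Y(x-\xi)$, so that $q:=EU=F_W(z)$. We have

$$\Gamma\rho_V=g'(F_W)\sqrt{F_W}\le\sqrt{bF_V}\,(1-F_V)^{1/4},\qquad\rho_\Phi(x)\ge\frac{\rho_W(z)}{\lambda B}.$$

Hence

$$\frac{E[\Gamma(V_1)\mid\Phi=x]}{\Gamma(z)}\le\frac c{\sqrt q}\,E\big[\sqrt U(1-U)^{1/4}\big].$$

By Jensen's inequality the right side is bounded, and tends to zero as $q\to1$. For $q\to0$ and any fixed $y>0$,

$$E\sqrt U\le\sqrt{qP(\xi\le-y)}+\sqrt{F_Y(x+y)},\qquad q\ge F_Y(x+y+1)P(\xi\le-y-1).$$

The left tail of $V$ is log-concave and superexponential, and $1\le\phi'\le B$. So $F_Y(x+y)/F_Y(x+y+1)\to0$ uniformly as $x\to-\infty$. Letting $y\to\infty$ afterwards shows that the right side tends to zero at this end too. This proves (15).

By (14) and (15),

$$\phi'\ge a-\epsilon\Gamma\quad\Longrightarrow\quad\phi_1'\ge a-c_0\epsilon-\tfrac\epsilon2\Gamma.\tag{16}$$

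The function $\phi_1'$ is continuous and exceeds $1$, so it is at least some $1+\eta$ on the compact set $\{\Gamma\le4c_0\}$. Thus $\phi_1'\ge1+\eta-\eta\Gamma/(4c_0)$ everywhere. Iterating (16) and passing to a limit point gives an element of $\Omega\cap\mathcal L(1+\eta/2)$. This is a contradiction.

Undoing the rescaling, $\lambda^{-n}(X_n-EX_n)\to w(W-EW)$ in every $d_p$. Since $sEV=\lambda EW$,

$$EX_{n+1}-sEX_n=\lambda^n\big[w(\lambda-s)EW+o(1)\big].$$

Summing gives $EX_n=vs^n+\lambda^n[wEW+o(1)]$. Jensen's inequality and (4) give $v\ge2\kappa>0$.

It remains to prove $\lambda<\sqrt s$. The convergence argument used only (13), finite moments and the conclusion of Lemma 3. By Lemma 2 it also applies to $T^nG$ with $G$ Gaussian, so $\operatorname{Var}T^nG\asymp\lambda^{2n}$. Talagrand's inequality for Gaussian measure [16] states that

$$\operatorname{Var}\Psi\le c\sum_i\frac{\|\partial_i\Psi\|_2^2}{1+\ln(\|\partial_i\Psi\|_2/\|\partial_i\Psi\|_1)} .$$

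We use it as Benjamini, Kalai and Schramm did for passage times [17]. Each of the $(bs)^n$ derivatives of $T^nG$ is the indicator of an event of probability $b^{-n}$. So the variance is $O(s^n/n)$, and $\omega<\frac12$. ∎

To summarise, under assumption (A) the runaway wave has two different descriptions. Its far rear, where decoding errors occur, is governed by an analytic function $\Lambda$ and gives the error probability (2). Its bulk spreads with an anomalous exponent and takes a shape fixed by $K$ and $C$ alone. Neither a rigid wave nor a Gaussian describes it, and a symmetric Gaussian with the correct mean overestimates the variance by an exponentially growing factor. These results concern the cactus, that is, the limit of infinite code length taken before the number of iterations. We have no closed form for $\omega$, and we have not treated irregular codes or $C=2$.
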